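\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{float,amsmath,amsthm,amssymb,cite}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Gap}{\operatorname{Gap}}

\begin{document}
\title{Two-Stage Stochastic Optimization via Black-Box Descent Solvers with Optimal Warm-Start Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Primal-dual decomposition coordinates the short-term subproblems of a two-stage stochastic program through Lagrange multipliers. In practice the subproblems are handled by local solvers, whose output can be discontinuous and far from optimal. We show that one property of the solver is enough for coordination: it never returns a point worse than its starting point. We assume bounded functions that are smooth in the long-term variable, and a feasible initial policy. The short-term variable may be discrete. For $\rho\le\epsilon$, we learn from polynomially many samples a randomized policy whose actions are all returned by the solver within distance $\rho$ of one common primal-dual point. The long-term constraints hold up to $\epsilon$, and the other long-term KKT conditions hold up to $\epsilon$ relative to the size of the multiplier. For a new state, the policy runs a chain of $O(1/(\rho\epsilon))$ warm-started solver calls on average. This depth is optimal for black-box solvers. Below a constant multiple of it, the worst-case number of queries is exponential in the number of constraints. In particular, it is exponential for designs that run the solver once from a cold start. Without a long-term variable and with exact expectations, we also bound the total number of multiplier updates by $1/(\rho\epsilon)$ times a factor polynomial in the number of constraints and in logarithms.
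\end{abstract}

\section{Introduction}

This paper studies the problem
\begin{align}
\mathcal{P}:\ \min_{x\in\X,\;y(\cdot)}\ & \E[g_0(x,y(\xi),\xi)]\nonumber\\
\text{s.t. }\ & \E[g_i(x,y(\xi),\xi)]\le0,\quad i=1,\dots,m,\nonumber\\
& y(\xi)\in\Y(\xi),\quad\forall\xi. \label{eq:P}
\end{align}
The \emph{long-term variable} $x$ is chosen before the random state $\xi$ is observed. The \emph{short-term variable}, or action, $y(\xi)$ is chosen afterwards. The set $\Y(\xi)$ collects all short-term constraints. Write $g=(g_1,\dots,g_m)$. For $z=(x,\lambda)$ with multipliers $\lambda\succeq0$, the \emph{short-term subproblem} is
\begin{equation}
\min_{y\in\Y(\xi)}\ L(z,y,\xi)\triangleq g_0(x,y,\xi)+\lambda^Tg(x,y,\xi).\label{eq:PS}
\end{equation}

In wireless resource allocation, for example, $\xi$ is a channel, $y$ is a precoder or a schedule, and the constraints are on average rates and powers. Subproblem (\ref{eq:PS}) is then often NP-hard \cite{LuoZhang}. It is handled by WMMSE \cite{WMMSE}, majorization-minimization or combinatorial local search. The response of such a solver need not be the gradient of any dual function, so the usual justification for updating $\lambda$ is lost. Earlier work deals with this in three ways.

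\textbf{Dual Methods with Global Solvers:} Under a time-sharing condition, the problem with $x$ fixed has no duality gap \cite{YuLui,LuoZhang}, and stochastic dual methods solve it \cite{Ribeiro,Neely}. Approximate solvers are covered when their distance from the \emph{global} optimum is bounded \cite{Neely,Chen}. These results do not lift a local guarantee of the solver to $\mathcal{P}$.

\textbf{Methods Based on Unrolling:} Liu, Yang, Quek and Zhao \cite{Liu} run a local solver at one parameter $z$ and optimize $z$ by differentiating through the solver. They give an asymptotic KKT guarantee. It assumes a differentiable solver, a feasible initial $z$, and regularity conditions at the limit point. Their formulation is the starting point of this paper. Hadou and Ribeiro \cite{Hadou} train coupled primal and dual networks, with guarantees that depend on the approximation error of the primal network.

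\textbf{Methods Based on Warm Starts:} Surrogate Lagrangian relaxation \cite{Zhao} asks each subproblem solution only to improve on the previous one. Its target is the optimal dual solution. Lou, Luo, W\"achter and Wei \cite{Lou} use warm starts to follow nondegenerate branches of local solutions of smooth subproblems, and prove convergence for finitely many scenarios.

These approaches leave a basic question open. Given a local solver for (\ref{eq:PS}), can one efficiently meet the long-term constraints while keeping, at a common multiplier, the local optimality that the solver delivers? We answer this question for every \emph{descent solver}, meaning one that never increases $L$. Let $\rho$ be the tolerance on the common parameter and $\epsilon$ the tolerance on the long-term conditions (Definition \ref{def:sol}). The \emph{depth} of a policy is the number of chained solver calls that produce its action. Our contributions are as follows.

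\begin{itemize}
\item \textbf{Decomposition with any descent solver:} Assume bounded functions, smoothness in $x$, a feasible initial policy, and $\rho\le\epsilon$. Then a randomized solution of mean depth $O(1/(\rho\epsilon))$ can be learned from polynomially many samples (Theorem \ref{thm:upper}). We need no continuity of the solver, no sufficient decrease condition and no structure on $\Y(\xi)$. Stationarity in $x$ and complementarity are measured relative to $1+\|\lambda\|$, which is bounded if a strictly feasible fallback policy is available. We know of no earlier finite-time guarantee of this kind for general descent solvers.

\item \textbf{Few multiplier updates:} Under the same assumptions on the problem, if $x$ is absent and expectations are exact, then $O(m^2\log^2(2/(\rho\epsilon))/(\rho\epsilon))$ multiplier updates suffice in total (Theorem \ref{thm:exact}).

\item \textbf{A matching lower bound on the depth:} For small $\epsilon$ and a worst-case black-box descent solver, an algorithm needs either $e^{\Omega(m)}$ queries or mean depth $\Omega(1/(\rho\epsilon))$ (Theorem \ref{thm:lower}). Thus the order $1/(\rho\epsilon)$ is the depth at which the problem passes from exponential to polynomial complexity.
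\end{itemize}

The main new step is Lemma \ref{lem:dither}. It shows that a learned random perturbation of $z$ forces any descent solver to make a decrease proportional to the change it causes in the long-term conditions. Several ingredients come from elsewhere. Averaging over a small neighborhood is due to Goldstein \cite{Goldstein}, and learning a displacement by online gradient steps \cite{Zinkevich} follows \cite{Cutkosky}. The damped mixing of policies is a Frank--Wolfe step, as in \cite{Kakade}. Theorem \ref{thm:exact} uses accuracy certificates \cite{NOR} and adapts the ``solution or strict certificate'' alternative of \cite{Minty} to discontinuous maps. The lower bound hides a fixed point at the end of a long path, as in \cite{HPV,Rubinstein}. We show how such a map can be the response of a descent solver for $\Omega(1/(\rho\epsilon))$ consecutive calls.

Section \ref{sec:form} gives the model. Section \ref{sec:method} develops the decomposition and Section \ref{sec:lower} the lower bound. Section \ref{sec:app} discusses two applications, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

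\section{Problem Formulation}\label{sec:form}

\subsection{Assumptions on the Problem and the Solver}

Vector norms are Euclidean and matrix norms are operator norms. We write $[\cdot]^+$ for the componentwise positive part. All maps are jointly measurable.

\begin{assumption}[Problem $\mathcal{P}$]\label{asm:P}\leavevmode
\begin{enumerate}
\item $\X\subseteq\R^{n_x}$ is closed and convex.
\item For all $\xi$, all $y\in\Y(\xi)$ and all $x$ within distance $1$ of $\X$, we have $|g_0|\le1$ and $\|g\|\le1$. There, $\partial_xg_0$ and $\partial_xg$ have norm at most $1$ and are $1$-Lipschitz in $x$.
\item A feasible pair $(x^0,y^0(\cdot))$ for $\mathcal{P}$ is given.
\end{enumerate}
\end{assumption}

Any uniform bounds can be brought to this form by rescaling the functions. The rescaling may depend on $m$ and $n_x$. Nothing is assumed about the dependence on $y$ or about the law of $\xi$.

\begin{assumption}[Descent solver]\label{asm:S}
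For every $x$ as above, $\lambda\succeq0$, state $\xi$ and starting point $y\in\Y(\xi)$, the solver returns $\Sol(y,z,\xi)\in\Y(\xi)$ with
\[
L(z,\Sol(y,z,\xi),\xi)\le L(z,y,\xi).
\]
\end{assumption}

\subsection{Policies and Their Depth}

A \emph{policy} $\pi$ produces its action for a state $\xi$ through a finite chain of warm starts:
\[
y_0=y^0(\xi),\qquad y_j=\Sol(y_{j-1},z_j,\xi),\quad j=1,\dots,J.
\]
The action is $y_J$ and the \emph{depth} is $J$. The parameters $z_j$ and the number $J$ may be random and may depend on the state. Depth counts calls to the solver, not its inner iterations. The design of \cite{Liu} makes one call per state.

We write $\Sol_z\pi$ for $\pi$ followed by one more call at $z$. A convex combination of policies selects one of them at random, which amounts to time sharing. Let $f_0(x,\pi)$, $f(x,\pi)$ and $L(z,\pi)$ be the expectations of $g_0$, $g$ and $L$ under $\pi$. They are linear in $\pi$. Derivatives in $x$ are taken with the actions held fixed.

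\subsection{Solutions of Problem $\mathcal{P}$ Relative to a Solver}

For $z=(x,\lambda)$ put $w=1+\|\lambda\|$ and
\[
a(z,\pi)=\frac{\partial_xL(z,\pi)}{w},\qquad u(z,\pi)=\big(a(z,\pi),f(x,\pi)\big).
\]
Define $a(z,y,\xi)$ and $u(z,y,\xi)$ in the same way for a single action. Then $\|a\|\le1$ and $\|u\|\le\sqrt2$. For a displacement $d=(d_x,d_\lambda)$ let
\begin{align*}
z\oplus d&=(x+d_x/w,\ \lambda+d_\lambda),\\
D_r(z)&=\{d:\|d_x\|\le r,\ \|d_\lambda\|\le r,\ \lambda+d_\lambda\succeq0\}.
\end{align*}
For $x\in\X$ and $r\in(0,1]$, the long-term conditions are measured by
\begin{equation}
\Gap_r(z,\pi)=\max_{\substack{d\in D_r(z)\\ x+d_x/w\in\X}}\frac{d_\lambda^Tf(x,\pi)-d_x^Ta(z,\pi)}{r}.\label{eq:gap}
\end{equation}
This quantity is nonnegative. It is nonincreasing in $r$, because shrinking an admissible $d$ keeps it admissible.

\begin{defn}[$(\rho,\epsilon)$-solution]\label{def:sol}
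Let $\rho,\epsilon\in(0,1]$, $x\in\X$ and $\lambda\succeq0$. The pair $(z,\pi)$ is a \emph{$(\rho,\epsilon)$-solution} if
\begin{enumerate}
\item almost surely, the action of $\pi$ is returned by a call at $z\oplus d$ for some $d\in D_\rho(z)$;
\item $\Gap_\rho(z,\pi)\le\epsilon$.
\end{enumerate}
\end{defn}

The definition does not say what kind of local optimality the solver provides. The next proposition shows how the usual kinds carry over to the common parameter $z$.

\begin{prop}[What a solution certifies]\label{prop:transfer}
Let $(z,\pi)$ be a $(\rho,\epsilon)$-solution under Assumption \ref{asm:P}.
\begin{enumerate}
\item We have $\|[f]^+\|\le\epsilon$ and $\sum_i\lambda_i|f_i|\le\epsilon w$. Also $(x'-x)^T\partial_xL(z,\pi)\ge-\epsilon w$ for all $x'\in\X$ with $\|x'-x\|\le1$.
\item Suppose every output $y$ of the solver minimizes its Lagrangian up to $e_S$ over a set $\mathcal{N}(y,\xi)\subseteq\Y(\xi)$. Then the action of $\pi$ almost surely minimizes $L(z,\cdot,\xi)$ over that set up to $e_S+4\rho$.
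\item Suppose every output satisfies the KKT conditions of its subproblem up to $e_S$. Suppose also that $\|\partial_yg\|\le1$ and that $\partial_yg_0,\partial_yg$ are $1$-Lipschitz in $x$. Then the action almost surely satisfies those conditions at $z$ up to $e_S+2\rho$.
\item Suppose $y^s(\xi)\in\Y(\xi)$ satisfies $\E[g_i(x,y^s(\xi),\xi)]\le-\kappa$ for all $i\ge1$, and no output has a larger Lagrangian than $y^s(\xi)$ at the parameter of its call. If $\epsilon\le\kappa/2$, then $\|\lambda\|\le14/\kappa$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
For 1), insert in (\ref{eq:gap}) each of the following displacements, with the other block set to zero: $d_\lambda=\rho[f]^+/\|[f]^+\|$ (if $[f]^+\ne0$), $d_{\lambda,i}=\rho\operatorname{sign}(f_i)\lambda_i/w$, and $d_x=\rho(x'-x)$.

For $d\in D_\rho(z)$ and every action,
\[
|L(z\oplus d,y,\xi)-L(z,y,\xi)|\le w\|d_x/w\|+\|d_\lambda\|\le2\rho.
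\]
This gives 2). Under the hypotheses of 3), the same bound holds for $\partial_yL$. This gives 3), with unchanged short-term multipliers.

For 4), parts 1) and 2) yield $-1-\epsilon w\le L(z,\pi)\le1-\kappa\|\lambda\|+4\rho$. Hence $(\kappa-\epsilon)\|\lambda\|\le7$.
\end{IEEEproof}

The requirement on the solver in 4) is met by starting it from the better of $y$ and $y^s(\xi)$. Parts 1), 3) and 4) together give an approximate KKT solution of the type sought in \cite{Liu}.

\section{Primal-Dual Decomposition with a Descent Solver}\label{sec:method}

\subsection{Sufficient Decrease by Dithering}

A descent solver can change the constraint values by a large amount without lowering $L$ at all. Progress therefore cannot be charged to the decrease it makes. We resolve this by calling the solver at a slightly wrong parameter. If a call at $z\oplus d$ changes $u$ by $\Delta$, then descent at $z\oplus d$ implies a decrease of about $d^T\Delta$ at $z$. We would like $d$ to point along $\Delta$, but $\Delta$ is an arbitrary function of $d$. Online learning achieves the alignment on average.

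Fix $z$ with $x\in\X$, a policy $\pi$, a radius $r\le1$ and an integer $K$. Let $D=D_r(z)$ and $d_1=0$. For $k=1,\dots,K$, draw a fresh state $\xi_k$ and an action $y_k$ of $\pi$, and set
\begin{align}
y_k'&=\Sol(y_k,z\oplus d_k,\xi_k),\nonumber\\
\Delta_k&=u(z,y_k',\xi_k)-u(z,y_k,\xi_k),\nonumber\\
d_{k+1}&=\operatorname{Proj}_D\Big(d_k+\frac{r}{2\sqrt K}\Delta_k\Big).\label{eq:dither}
\end{align}
The result is the policy $\bar\pi=\frac1K\sum_{k=1}^K\Sol_{z\oplus d_k}\pi$. Write $\sigma_D(v)=\max_{d\in D}d^Tv\ge0$.

\begin{lem}[Dithering]\label{lem:dither}
Under Assumptions \ref{asm:P} and \ref{asm:S},
\begin{multline*}
\E\big[L(z,\bar\pi)-L(z,\pi)+\sigma_D\big(u(z,\bar\pi)-u(z,\pi)\big)\big]\\
\le\frac{8r}{\sqrt K}+3r^2.
\end{multline*}
If $x$ is absent, the term $3r^2$ can be dropped.
\end{lem}

The proof is in Appendix \ref{app:dither}.

\subsection{Overall Algorithm and Its Complexity}

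Algorithm \ref{alg} combines dithering with a quadratic penalty. Each iteration applies the new solver call only with a small probability $\gamma$. The algorithm makes many iterations, but any one state takes part in few of them. The vector $q^t$ tracks the constraint values. No derivative of the solver is used.

\begin{algorithm}
\caption{Dithered primal-dual decomposition}\label{alg}
\textbf{Input:} $r=\rho/400$, $\alpha=\epsilon/400$, $K=\lceil\alpha^{-2}\rceil$, $\gamma=r\alpha^3$, $T=\lceil r^{-2}\alpha^{-4}\rceil$.

\textbf{Initialize:} Let $\pi^0$ play $y^0(\xi)$. Let $\hat f$ be the mean of $K$ samples of $g(x^0,y^0(\xi),\xi)$, and set $q^0=\min\{\hat f,0\}$ componentwise.

\textbf{For} $t=0,\dots,T-1$:

\textbf{Step 1:} Set $\lambda^t=[q^t]^+/\alpha^2$, $z^t=(x^t,\lambda^t)$ and $w^t=1+\|\lambda^t\|$. Run (\ref{eq:dither}) at $(z^t,\pi^t)$ to obtain $d_1^t,\dots,d_K^t$ and $\bar\pi^t$.

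\textbf{Step 2:} With the same samples, set $\hat a=\frac1K\sum_ka(z^t,y_k,\xi_k)$. Let $b^t$ be the least-norm minimizer of $\hat a^Tb$ over
\[
B^t=\{b:\|b\|\le r,\ x^t+b/w^t\in\X\}.
\]
Set $x^{t+1}=x^t+\gamma b^t/w^t$ and $\pi^{t+1}=(1-\gamma)\pi^t+\gamma\bar\pi^t$.

\textbf{Step 3:} Draw a fresh $\xi$, an action $y$ of $\pi^t$ and a uniform $k\le K$. With $y'=\Sol(y,z^t\oplus d_k^t,\xi)$, set
\begin{align*}
q^{t+1}=q^t&+(1-\gamma)g(x^{t+1},y,\xi)\\
&+\gamma g(x^{t+1},y',\xi)-g(x^t,y,\xi).
\end{align*}

\textbf{Output:} $(z^\tau,\bar\pi^\tau)$, with $\tau$ uniform on $\{0,\dots,T-1\}$.
\end{algorithm}

To run the output on a new state, start from $y^0(\xi)$. For each $t<\tau$ in turn, with probability $\gamma$, call the solver at $z^t\oplus d_k^t$ for a uniform $k$. Finish with one call at $z^\tau\oplus d_k^\tau$ for a uniform $k$. Only long-term parameters are stored, and the schedule of calls does not depend on the state.

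\begin{thm}[Decomposition with any descent solver]\label{thm:upper}
Let Assumptions \ref{asm:P} and \ref{asm:S} hold, and let $0<\rho\le\epsilon\le1$. With probability at least $9/10$, Algorithm \ref{alg} returns a $(\rho,\epsilon)$-solution. The returned policy always has mean depth
\[
O\big(1/(\rho\epsilon)\big).
\]
The algorithm uses $O(\rho^{-2}\epsilon^{-6})$ independent state samples and, in expectation, $O(\rho^{-3}\epsilon^{-7})$ solver calls. All implied constants are absolute. If $x$ is absent, the statement holds for all $\rho,\epsilon\in(0,1]$.
\end{thm}

The proof is in Appendix \ref{app:upper}.

\subsection{Fewer Multiplier Updates with Exact Expectations}

Now suppose that $x$ is absent and that expectations can be computed, as in classical dual decomposition. A \emph{multiplier update} consists of choosing $\lambda$ and evaluating $f(\Sol_\lambda\pi)$ for a policy $\pi$ that has already been built.

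\begin{thm}[Number of multiplier updates]\label{thm:exact}
Let Assumptions \ref{asm:P} and \ref{asm:S} hold with $x$ absent, and let $\rho,\epsilon\in(0,1]$. A deterministic algorithm finds a $(\rho,\epsilon)$-solution of depth at most $28/(\rho\epsilon)+1$ using
\[
O\Big(\frac{m^2}{\rho\epsilon}\log^2\frac{2}{\rho\epsilon}\Big)
\]
exact multiplier updates. If $\xi$ takes $N$ values, each update needs at most $N+m+1$ solver calls, and the solution can be chosen to randomize in at most $m$ states.
\end{thm}

The algorithm and proof are in Appendix \ref{app:exact}. The bound counts updates. It does not count the arithmetic needed to choose the next multiplier.

\section{Lower Bound on the Warm-Start Depth}\label{sec:lower}

A policy of depth one would be much cheaper to run than the policies above. We show that in general it cannot be found efficiently.

In the black-box model, a \emph{query} is a solver call together with the values of $g_0$ and $g$ at its output, or an evaluation of these functions at one action. A query may also reveal all derivatives that exist there, including those of the solver's response. The algorithm may be adaptive and randomized.

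\begin{thm}[Necessity of deep warm starts]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $m\ge1/c$, $\rho\in(0,1]$ and $\epsilon\in(0,c]$. Consider an algorithm that makes at most $e^{cm}$ queries and outputs a multiplier $\lambda$. There is an instance satisfying Assumptions \ref{asm:P} and \ref{asm:S}, with a single state and no long-term variable, such that:
\begin{enumerate}
\item with probability at least $9/10$ over the algorithm, every policy $\pi$ that makes $(\lambda,\pi)$ a $(\rho,\epsilon)$-solution satisfies
\[
\Pr\big[\text{depth of }\pi\ge c/(\rho\epsilon)\big]\ge c;
\]
\item nevertheless, a single call from $y^0$ at some $\lambda^*$ gives $f=0$, and hence an exact solution of depth one.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:lower}. We note three consequences.

First, the depth bounds in Theorems \ref{thm:upper} and \ref{thm:exact} are optimal up to a constant among algorithms with subexponentially many queries. An algorithm that itself generates the actions of its solution needs at least $\min\{e^{cm},c/(\rho\epsilon)\}$ queries. So the factor $1/(\rho\epsilon)$ in the update bound of Theorem \ref{thm:exact} is necessary for such algorithms, already when $m$ is a large multiple of $\log(2/(\rho\epsilon))$.

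Second, the proof uses only the feasibility part of condition 2) of Definition \ref{def:sol}. For a cold-started black-box solver, it is therefore exponentially hard even to find a multiplier whose response is $\epsilon$-feasible. This does not contradict \cite{Liu}, whose guarantee is asymptotic and assumes that a feasible parameter is given.

Third, Assumption \ref{asm:S} cannot be dropped. If a call may increase $L$ by a sufficiently large constant times $\rho\epsilon$, then exponentially many queries are needed at every depth. See the end of Appendix \ref{app:lower}.

\section{Applications}\label{sec:app}

\subsection{Two-Timescale Hybrid Beamforming with Scheduling}

Take the power minimization example of \cite{Liu}. Here $x$ is the vector of analog phases and the constraints are average rate targets. Let $y$ consist of a baseband precoder together with a discrete set of scheduled users. Assume bounded channel norms, a peak limit on the precoder, and a known feasible design. Rates and power are smooth in the phases with uniformly bounded derivatives, so Assumption \ref{asm:P} holds after rescaling.

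Consider a solver that alternates WMMSE iterations with changes of the schedule, accepting a change only if it lowers $L$. It can be discontinuous in $(x,\lambda)$, but it satisfies Assumption \ref{asm:S}. Theorem \ref{thm:upper} therefore applies to it without modification. The dithered multipliers are nonnegative, as WMMSE requires.

\subsection{Spectrum Management with Discrete Power Levels}

Let the states be $N$ tones shared by $m$ users. Each user has a total power budget and finitely many power levels per tone, including zero. A standard heuristic for (\ref{eq:PS}) optimizes one user's power at a time until no user can improve \cite{YuLui}. This is a descent solver, and zero power is a feasible start.

After rescaling, Theorem \ref{thm:exact} and Proposition \ref{prop:transfer} give an allocation that meets the budgets up to $\epsilon$ and time-shares at most $m$ tones. On every tone, no single user can lower the Lagrangian at one common $\lambda$ by more than $4\rho$. The number of calls to the heuristic is polynomial in $N$, $m$, $1/\rho$ and $1/\epsilon$, with no condition on the interference.

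\section{Conclusions}\label{sec:conc}

For bounded problems that are smooth in the long-term variable and have a feasible start, descent alone makes a short-term solver usable in primal-dual decomposition. For $\rho\le\epsilon$, the price is a randomized policy with $O(1/(\rho\epsilon))$ warm starts per state on average. For black-box solvers this price cannot be reduced without exponentially many queries. The guarantee is local, in that the solution inherits the optimality properties of the solver. We do not claim that the sample bound of Theorem \ref{thm:upper} is optimal. The lower bound also leaves room for shallower policies that exploit the structure of a particular solver.

\appendices

\section{Proof of Lemma \ref{lem:dither}}\label{app:dither}

The gradient $\partial_xL$ is $w$-Lipschitz in $x$, and $f$ is $1$-Lipschitz in $x$. Hence, for every policy $\pi'$ and every $d\in D$,
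\begin{multline}
|L(z\oplus d,\pi')-L(z,\pi')-d^Tu(z,\pi')|\\
\le\frac{\|d_x\|^2}{2w}+\frac{\|d_\lambda\|\|d_x\|}{w}\le\frac32r^2.\label{eq:taylor}
\end{multline}
The left side vanishes if $x$ is absent.

Let $\pi_k=\Sol_{z\oplus d_k}\pi$ and $\bar\Delta_k=u(z,\pi_k)-u(z,\pi)$. The point $d_k$ is determined by the first $k-1$ samples, so $\bar\Delta_k$ is the conditional mean of $\Delta_k$ given those samples. Assumption \ref{asm:S} gives $L(z\oplus d_k,\pi_k)\le L(z\oplus d_k,\pi)$. Applying (\ref{eq:taylor}) to both sides yields
\[
L(z,\pi_k)-L(z,\pi)\le-d_k^T\bar\Delta_k+3r^2.
\]
Averaging over $k$ and taking expectations,
\begin{equation}
\E[L(z,\bar\pi)-L(z,\pi)]\le-\E\Big[\frac1K\sum_kd_k^T\Delta_k\Big]+3r^2.\label{eq:d1}
\end{equation}

Let $\eta=r/(2\sqrt K)$ and $d\in D$. Since projection is nonexpansive,
\[
2\eta(d-d_k)^T\Delta_k\le\|d-d_k\|^2-\|d-d_{k+1}\|^2+\eta^2\|\Delta_k\|^2.
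\]
Sum over $k$, and use $d_1=0$, $\|d\|^2\le2r^2$ and $\|\Delta_k\|^2\le8$. Maximizing over $d$ gives
\begin{equation}
\sigma_D\Big(\frac1K\sum_k\Delta_k\Big)\le\frac1K\sum_kd_k^T\Delta_k+\frac{4r}{\sqrt K}.\label{eq:d2}
\end{equation}

The vectors $\Delta_k-\bar\Delta_k$ are martingale differences with second moment at most $8$. Their average thus has expected norm at most $\sqrt{8/K}$. The function $\sigma_D$ is $\sqrt2r$-Lipschitz, and $\frac1K\sum_k\bar\Delta_k=u(z,\bar\pi)-u(z,\pi)$. Therefore
\begin{equation}
\E\,\sigma_D\big(u(z,\bar\pi)-u(z,\pi)\big)\le\E\,\sigma_D\Big(\frac1K\sum_k\Delta_k\Big)+\frac{4r}{\sqrt K}.\label{eq:d3}
\end{equation}
Combining (\ref{eq:d1})--(\ref{eq:d3}) proves the lemma.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Write $f^t=f(x^t,\pi^t)$ and $a^t=a(z^t,\pi^t)$. The parameters satisfy
\[
\frac1{\sqrt K}\le\alpha,\qquad\frac1{r\alpha}\le\gamma T\le\frac2{r\alpha},
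\]
and $r\le\alpha$ if $x$ is present. By convexity, $x^t\in\X$ for all $t$.

\emph{1) Tracking the constraints.} Given everything before Step 3, the increment $q^{t+1}-q^t$ has mean $f^{t+1}-f^t$. Its norm is at most $\|x^{t+1}-x^t\|+2\gamma\le3\gamma$. Since $f^0\preceq0$, we have $\E\|q^0-f^0\|\le\E\|\hat f-f^0\|\le\alpha$. Orthogonality of martingale increments now gives, for $t\le T$,
\begin{equation}
\E\|q^t-f^t\|\le\alpha+3\gamma\sqrt T\le\alpha+3\sqrt2\,\alpha\le6\alpha.\label{eq:track}
\end{equation}

\emph{2) Decrease of a potential.} Define
\begin{align*}
\Phi^t&=f_0(x^t,\pi^t)+\frac{\|[q^t]^+\|^2}{2\alpha^2},\\
\Gamma^t&=\sigma_{D_r(z^t)}\big(u(z^t,\bar\pi^t)-u(z^t,\pi^t)\big)+\sigma_{B^t}(-a^t).
\end{align*}
Both terms of $\Gamma^t$ are nonnegative. The penalty has gradient $\lambda^t$ at $q^t$, and its gradient is $\alpha^{-2}$-Lipschitz. Hence
\begin{multline}
\E[\Phi^{t+1}-\Phi^t]\\
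\le\E\big[L((x^{t+1},\lambda^t),\pi^{t+1})-L(z^t,\pi^t)\big]+\frac{9\gamma^2}{2\alpha^2}.\label{eq:pot}
\end{multline}
We split the difference of Lagrangians into two parts. The change of policy contributes
\[
L(z^t,\pi^{t+1})-L(z^t,\pi^t)=\gamma\big(L(z^t,\bar\pi^t)-L(z^t,\pi^t)\big).
\]
Lemma \ref{lem:dither} applies to this term conditionally on the past, and its right side is at most $11r\alpha$.

For the change of $x$, note that $\|a(z^t,\pi^{t+1})-a^t\|\le2\gamma$. Thus
\begin{align*}
&L((x^{t+1},\lambda^t),\pi^{t+1})-L(z^t,\pi^{t+1})\\
&\quad\le\gamma\,a(z^t,\pi^{t+1})^Tb^t+\tfrac12\gamma^2r^2\le\gamma(a^t)^Tb^t+3\gamma^2r.
\end{align*}
By the choice of $b^t$,
\[
(a^t)^Tb^t\le-\sigma_{B^t}(-a^t)+2r\|\hat a-a^t\|,
\]
and $\E\|\hat a-a^t\|\le\alpha$. Insert these bounds in (\ref{eq:pot}), using $\gamma\le\alpha$ and $\gamma/\alpha^2=r\alpha$. Since $11+2+3+4.5\le21$,
\begin{equation}
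\E[\Phi^{t+1}-\Phi^t]\le-\gamma\,\E\Gamma^t+21\gamma r\alpha.\label{eq:drift}
\end{equation}

We have $\Phi^0\le1$ and $\Phi^t\ge-1$. Summing (\ref{eq:drift}) gives
\begin{equation}
\E\Gamma^\tau\le\frac2{\gamma T}+21r\alpha\le23r\alpha.\label{eq:Gam}
\end{equation}
It also gives $\E\Phi^t\le43$ for all $t\le T$. Therefore
\begin{equation}
\E\|[q^t]^+\|\le\sqrt{88}\,\alpha\le10\alpha.\label{eq:q}
\end{equation}

\emph{3) The gap of the output.} Let $d$ be admissible in (\ref{eq:gap}) at $z^t$ with radius $r$. Then $(-d_x,d_\lambda)\in D_r(z^t)$ and $d_x\in B^t$, so
\[
d_\lambda^Tf(x^t,\bar\pi^t)-d_x^Ta(z^t,\bar\pi^t)\le\Gamma^t+d_\lambda^Tf^t.
\]
If $q_i^t\le0$, then $\lambda_i^t=0$ and hence $d_{\lambda,i}\ge0$. Consequently $d_\lambda^Tq^t\le r\|[q^t]^+\|$, and
\[
\Gap_r(z^t,\bar\pi^t)\le\Gamma^t/r+\|[q^t]^+\|+\|q^t-f^t\|.
\]
By (\ref{eq:track}), (\ref{eq:Gam}) and (\ref{eq:q}), $\E\Gap_r(z^\tau,\bar\pi^\tau)\le39\alpha<\epsilon/10$. Since $\Gap_\rho\le\Gap_r$, Markov's inequality gives condition 2) of Definition \ref{def:sol} with probability at least $9/10$. Condition 1) holds by the construction of $\bar\pi^\tau$.

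\emph{4) Cost.} The policy $\pi^t$ has mean depth $\gamma t$. So the output has mean depth at most $\gamma T+1=O(1/(\rho\epsilon))$. The algorithm draws $K+T(K+1)=O(\rho^{-2}\epsilon^{-6})$ states, and each needs at most $\gamma T+1$ calls in expectation. The condition $r\le\alpha$ was used only to bound the term $3r^2$, which is not present when $x$ is absent.

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

We use a standard fact about cutting planes, cf. \cite{NOR}.

\begin{lem}\label{lem:cut}
Let $C\subset\R^m$ be a convex body of diameter at most $R$, let $0<\zeta<R$, and let $\psi$ be any map from $C$ to the unit ball. With $O(m\log(2R/\zeta))$ evaluations of $\psi$, one can find points $\lambda_k\in C$ and convex weights $\nu_k$ such that
\[
\sum_k\nu_k\psi(\lambda_k)^T(\lambda-\lambda_k)\le\zeta\qquad\forall\lambda\in C.
\]
\end{lem}

\begin{IEEEproof}
Let $C_0=C$, and let $\lambda_k$ be the centroid of $C_{k-1}$. If $\psi(\lambda_k)=0$ we are done. Otherwise set
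\[
C_k=\{\lambda\in C_{k-1}:\psi(\lambda_k)^T(\lambda-\lambda_k)\ge0\}.
\]
A cut through the centroid keeps at most a fraction $1-1/e$ of the volume \cite{Grunbaum}. So after $n=O(m\log(2R/\zeta))$ steps, $\operatorname{vol}C_n<(\zeta/R)^m\operatorname{vol}C$.

Suppose some $\lambda\in C$ had $\psi(\lambda_k)^T(\lambda-\lambda_k)>\zeta$ for all $k\le n$. Then $C_n$ would contain $\lambda+(\zeta/R)(C-\lambda)$, contradicting the volume bound. Hence $\max_{\lambda\in C}\min_k\psi(\lambda_k)^T(\lambda-\lambda_k)\le\zeta$, and the minimax theorem gives the weights.
\end{IEEEproof}

Set $\alpha=\epsilon/7$, $\zeta=\rho\alpha/4$ and $\Lambda=\{\lambda\succeq0:\|\lambda\|\le1/\alpha\}$. Let
\[
V(\pi)=\max_{\lambda\in\Lambda}L(\lambda,\pi).
\]
Then $V\ge-1$ always, and $V\le1$ for the feasible initial policy. The algorithm works in stages. Each stage adds one to the depth, and either stops or lowers $V$ by $\rho\alpha/2$.

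\emph{1) Local mixtures.} Let $\pi$ be the current policy. For a center $p\in\Lambda$, put $C_p=\{\lambda\in\Lambda:\|\lambda-p\|\le\rho\}$. Apply Lemma \ref{lem:cut} on $C_p$ to $\psi(\lambda)=f(\Sol_\lambda\pi)$, and let $\pi_p=\sum_k\nu_k\Sol_{\lambda_k}\pi$. Descent gives $L(\lambda_k,\Sol_{\lambda_k}\pi)\le V(\pi)$. So for $\lambda\in C_p$,
\begin{align*}
L(\lambda,\pi_p)&=\sum_k\nu_k\big[L(\lambda_k,\Sol_{\lambda_k}\pi)+\psi(\lambda_k)^T(\lambda-\lambda_k)\big]\\
&\le V(\pi)+\zeta.
\end{align*}
With $G(p)=\max_{\lambda\in C_p}f(\pi_p)^T(\lambda-p)\ge0$, this reads
\begin{equation}
L(p,\pi_p)+G(p)\le V(\pi)+\zeta.\label{eq:local}
\end{equation}

\emph{2) One stage.} Apply Lemma \ref{lem:cut} on $\Lambda$ to the map $p\mapsto f(\pi_p)$. Stop and return $(p,\pi_p)$ as soon as a queried center has $G(p)\le\rho\alpha$. If this never happens, we obtain centers $p_j$ and weights $\nu_j'$. Put $\pi^+=\sum_j\nu_j'\pi_{p_j}$. By (\ref{eq:local}), for all $\lambda\in\Lambda$,
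\begin{align*}
L(\lambda,\pi^+)&=\sum_j\nu_j'\big[L(p_j,\pi_{p_j})+f(\pi_{p_j})^T(\lambda-p_j)\big]\\
&\le V(\pi)-\rho\alpha+2\zeta=V(\pi)-\rho\alpha/2.
\end{align*}
We continue with $\pi^+$. There are at most $4/(\rho\alpha)+1$ stages, each with $O(m^2\log^2(2/(\rho\epsilon)))$ updates.

\emph{3) The returned pair.} Condition 1) of Definition \ref{def:sol} holds by construction. Let $f=f(\pi_p)$. From (\ref{eq:local}), $V(\pi)\le1$ and $f_0\ge-1$, we get $p^Tf\le3$.

Take $d$ with $\|d\|\le\rho$ and $p+d\succeq0$. The point $\lambda=(p+d)/(1+\rho\alpha)$ lies in $\Lambda$, and
\[
\lambda-p=\frac{d-\rho\alpha p}{1+\rho\alpha}
\]
has norm at most $2\rho$. The midpoint of $p$ and $\lambda$ is thus in $C_p$, so $f^T(\lambda-p)\le2\rho\alpha$. It follows that
\[
f^Td\le2\rho\alpha(1+\rho\alpha)+3\rho\alpha\le7\rho\alpha=\rho\epsilon,
\]
which is condition 2).

\emph{4) Finitely many states.} A policy is then a vector of nonnegative weights on stored state--action pairs. Fixing the $N$ state probabilities and the values of $f_0$ and $f$ imposes $N+m+1$ linear equations. After each stage, pass to a basic solution of these equations. This preserves $V$ and leaves at most $N+m+1$ pairs, on each of which an update calls the solver once. For the output only $f$ must be preserved. This leaves at most $N+m$ pairs, so at most $m$ states carry more than one action.

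\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $n=\lfloor m/2\rfloor$ and $M=\lfloor e^{n/10^5}\rfloor$. Draw $v_0,\dots,v_M$ independently and uniformly from the unit sphere of $\R^n$. We use the cap bound $\Pr[v^T\theta\ge t]\le e^{-nt^2/2}$ for a uniform $v$ and a fixed unit vector $\theta$ \cite{Ball}. The event
\[
\mathcal{O}=\{|v_i^Tv_j|\le1/100\text{ for all }i\ne j\}
\]
fails with probability at most $(M+1)^2e^{-n/20000}$. The objects below are defined for every outcome, and their properties are proved on $\mathcal{O}$.

\subsection{A Map with a Hidden Fixed Point}

Let $p:[0,M]\to\R^n$ be the piecewise linear path with $p(j)=v_j$. Extend it by constants outside $[0,M]$. It is $2$-Lipschitz.

On $\mathcal{O}$, the Gram matrix of any five of the $v_j$ has eigenvalues at least $0.96$. Consider the coefficient vector of $p(s)-p(t)$. Its squared norm is at least $(s-t)^2/2$ if $s$ and $t$ lie on the same or adjacent edges, and at least $1$ otherwise. Hence
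\begin{equation}
\|p(s)-p(t)\|\ge\tfrac12\min\{|s-t|,1\},\quad s,t\in[0,M].\label{eq:bilip}
\end{equation}

Let $\beta=1/100$, and let $\delta(\theta)$ be the distance from $\theta$ to the path. For $\delta(\theta)\le3\beta$ define
\begin{multline*}
s(\theta)=\min\big\{t+4\|\theta-p(t)\|:\\ t\in[0,M],\ \|\theta-p(t)\|\le\tfrac18\big\}.
\end{multline*}
Let $p(t_0)$ be a nearest point of the path. Let $t$ be admissible in this minimum, and put $\ell=\|\theta-p(t)\|\ge\delta$. By (\ref{eq:bilip}), $|t-t_0|\le2(\ell+\delta)$, so $t+4\ell\ge t_0+2\ell-2\delta$. It follows that
\begin{equation}
t_0\le s(\theta)\le t_0+4\delta,\label{eq:s}
\end{equation}
and that a minimizing $t$ has $\ell\le3\delta\le9\beta$. This $t$ stays admissible at every point within $\beta$ of $\theta$. So $s$ is locally $4$-Lipschitz on its domain.

With $s=s(\theta)$ and $\delta=\delta(\theta)$, define
\[
F(\theta)=\begin{cases}
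p(s+2-2\delta/\beta),&\delta\le2\beta,\\
(3-\frac\delta\beta)\,p(s-2)+(\frac\delta\beta-2)\,v_0,&2\beta\le\delta\le3\beta,\\
v_0,&\delta\ge3\beta.
\end{cases}
\]
The formulas agree where the cases meet. Each is locally Lipschitz with constant at most $2(4+2/\beta)=408$. So $F$ is $408$-Lipschitz, and $\|F\|\le1$.

\begin{lem}\label{lem:disp}
On $\mathcal{O}$, $\|F(\theta)-\theta\|\ge\beta/2$ unless $\theta$ is within $\beta/2$ of the last edge $[v_{M-1},v_M]$.
\end{lem}

\begin{IEEEproof}
First let $\delta\ge\beta/2$. If $F(\theta)$ lies on the path, the claim is immediate. It does lie on the path unless $2\beta<\delta<3\beta$ and $s>3$, because for $s\le3$ both $p(s-2)$ and $v_0$ are on the first edge.

In the remaining case put $j=\lfloor s\rfloor\ge3$. Then $F(\theta)$ is a convex combination of $v_0,v_{j-2},v_{j-1}$. The point $p(s)$ is a convex combination of at most two vectors of index at least $j$. Thus $\|F(\theta)-p(s)\|\ge\sqrt{0.96/2}>0.69$. By (\ref{eq:s}), $\|\theta-p(s)\|\le9\delta\le0.27$, and the claim follows.

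Finally let $\delta<\beta/2$ and $t_0\le M-1$. Then $F(\theta)=p(t)$ for some $t\in[t_0+1,M]$. By (\ref{eq:bilip}), $\|F(\theta)-\theta\|\ge1/2-\beta/2$.
\end{IEEEproof}

\begin{lem}\label{lem:hide}
Suppose an algorithm is given $v_0$ and makes $Q\le M/4-1$ adaptive queries, each revealing the germ of $F$ at one point. For large $n$, with probability at least $9/10$, the event $\mathcal{O}$ holds and the algorithm's output point is farther than $1/8$ from the last edge.
\end{lem}

\begin{IEEEproof}
Call $\theta$ \emph{$k$-blind} if $\|\theta\|>2$ or if $\theta^Tv_j<1/4$ for all $j>k$. This is an open condition.

On $\mathcal{O}$, a point within $1/8$ of $[v_j,v_{j+1}]$ has norm below $2$ and satisfies $\theta^T(v_j+v_{j+1})\ge0.99-1/4>1/2$. So a $k$-blind point is farther than $1/8$ from every edge with $j>k$. By (\ref{eq:s}), the formula for $F$ at such a point evaluates $p$ only on $(-\infty,k+4]$. Near that point, $F$ therefore equals the map built from the shorter sequence $v_0,\dots,v_{k+4}$.

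Fix the algorithm's random bits and regard its output as query $Q+1$. Consider the modified run in which query $i$ is answered with the map built from $v_0,\dots,v_{4i}$. In this run, query $i$ depends only on $v_0,\dots,v_{4(i-1)}$. By the cap bound, it is $4(i-1)$-blind except with probability $Me^{-n/128}$.

If $\mathcal{O}$ holds and all queries are blind in this sense, the modified and true runs coincide by induction. The output is then $4Q$-blind, and $4Q<M-1$. The total failure probability is at most $(M+1)^2e^{-n/20000}+M^2e^{-n/128}$, which tends to zero.
\end{IEEEproof}

\subsection{Realizing the Map by a Descent Solver}

Let $U(\theta)=-h(\|\theta-v_0\|)$, where $h(t)=t^2/2$ for $t\le3$ and $h(t)=3t-9/2$ for $t\ge3$. The function $U$ is concave and nonpositive. Its gradient is $1$-Lipschitz and has norm at most $3$. Put
\[
\phi=\nabla U+F-v_0.
\]
For $\|\theta\|\le2$ we have $\phi(\theta)=F(\theta)-\theta$. For $\|\theta\|>2$ we have $\phi=\nabla U$ and $\|\phi\|\ge1$. So $\|\phi\|\le3$ everywhere, and $\phi$ is $500$-Lipschitz. By Lemma \ref{lem:disp}, $\|\phi\|\ge1/200$ at every point farther than $1/8$ from the last edge.

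Set
\[
A=10^3\epsilon,\qquad R=3\cdot10^5\rho,\qquad H=\lfloor1/(29AR)\rfloor.
\]
For small enough $c$, we have $3\sqrt2A\le1$ and $H\ge\max\{2,c/(\rho\epsilon)\}$. Let $\phi_k=\phi$ for $k<H$ and $\phi_H=\nabla U$.

The actions are $y^0$, at which $g_0=0$ and $g=0$, and the pairs $(k,\theta)$ with $1\le k\le H$ and $\theta\in\R^n$. We call $k$ the \emph{level} and give $y^0$ level $0$. Define
\begin{align*}
g(k,\theta)&=A\big(\phi_k(\theta),-\phi_k(\theta)\big),\\
g_0(k,\theta)&=AR\big[U(\theta)-\theta^T\phi_k(\theta)-18k\big].
\end{align*}
If $m$ is odd, the last constraint function is zero.

We claim that $|U(\theta)-\theta^T\phi_k(\theta)|\le11$. For $\|\theta\|\le2$ it is at most $9/2+6$. For $\|\theta\|>2$ the expression equals $th'(t)-h(t)-v_0^T\nabla U(\theta)$ with $t=\|\theta-v_0\|$, which lies in $[-3,15/2]$. Hence $|g_0|\le29ARH\le1$. Also $\|g\|\le1$ and $y^0$ is feasible, so Assumption \ref{asm:P} holds.

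Split the multiplier into blocks $\lambda_{(1)},\lambda_{(2)}\in\R^n$ matching those of $g$, and put $\theta_\lambda=(\lambda_{(1)}-\lambda_{(2)})/R$. Then
\[
L(\lambda,(k,\theta))=AR\big[U(\theta)+\phi_k(\theta)^T(\theta_\lambda-\theta)-18k\big].
\]
Called at $\lambda$ from an action of level $k$, the solver returns
\[
\big(\min\{k+1,H\},\ \theta_\lambda\big).
\]
The Lagrangian of this output is $AR[U(\theta_\lambda)-18\min\{k+1,H\}]$.

We check descent. From $y^0$ it holds because $U\le0$. From level $H$ it is the concavity of $U$. From a level $1\le k<H$ we need
\begin{equation}
U(\theta')-18\le U(\theta)+\phi(\theta)^T(\theta'-\theta)\quad\forall\theta,\theta'.\label{eq:almost}
\end{equation}
For $\|\theta\|>2$ this follows from concavity. For $\|\theta\|\le2$, the right side is at least $-9/2-3(\|\theta'-v_0\|+3)$, while $U(\theta')\le9/2-3\|\theta'-v_0\|$. This proves (\ref{eq:almost}), so Assumption \ref{asm:S} holds.

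\subsection{Conclusion of the Proof}

Each query to this instance can be answered from $v_0$ and the germ of $F$ at one point. For small $c$ and $m\ge1/c$, the dimension $n$ is large and $e^{cm}\le M/4-1$. Apply Lemma \ref{lem:hide} and average over the vectors $v_j$. We obtain an outcome in $\mathcal{O}$ for which, with probability at least $9/10$, the output $\lambda$ satisfies $\|\phi(\theta_\lambda)\|\ge1/200$.

Fix such a $\lambda$, and let $\hat v=\phi(\theta_\lambda)/\|\phi(\theta_\lambda)\|$. Suppose $(\lambda,\pi)$ is a $(\rho,\epsilon)$-solution. Almost surely its action is some $(k,\theta)$ with $\|\theta-\theta_\lambda\|\le\sqrt2\rho/R$. If $k<H$, then
\[
\hat v^T\phi_k(\theta)\ge\frac1{200}-\frac{500\sqrt2\rho}{R}\ge\frac1{400}.
\]
If $k=H$, then $\hat v^T\phi_k(\theta)\ge-3$. Let $P_H$ be the probability of level $H$. Because the constraints come in opposite pairs, Proposition \ref{prop:transfer} gives
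\[
\epsilon\ge\|[f]^+\|=A\,\|\E\phi_k(\theta)\|\ge10^3\epsilon\Big(\frac{1-P_H}{400}-3P_H\Big).
\]
This forces $P_H>1/2500$. An action of level $H$ can only be produced at depth at least $H\ge c/(\rho\epsilon)$, which proves 1).

For 2), note that $F(v_M)=v_M$, so $\phi(v_M)=0$. Choose $\lambda^*\succeq0$ with $\theta_{\lambda^*}=v_M$. One call from $y^0$ then returns $(1,v_M)$, at which $g=0$. This completes the proof of the theorem.

For the third consequence in Section \ref{sec:lower}, delete the term $18k$ and use $\phi_k=\phi$ at every level. By (\ref{eq:almost}), a call now increases $L$ by at most $18AR=O(\rho\epsilon)$. The argument above, with no exceptional level, shows that the output $\lambda$ admits no $(\rho,\epsilon)$-solution of any depth, with probability at least $9/10$.

\end{document}
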